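# Almost Sure Divergence of the IDR($s$) Approximation to a Bilinear Form of the Matrix Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue, Yue and Gu approximate $\mathbf u^\top f(A)\mathbf v$ by means of the Hessenberg decomposition of the IDR($s$) process, and they expand the error at a fixed step $m$. We show that their analysis cannot be extended to a general convergence theorem for $m\to\infty$, even for the exponential of a positive definite matrix in exact arithmetic. For each $s$ and $\rho$ we construct an infinite symmetric tridiagonal matrix with spectrum in $[1,3]$. We run IDR($s$) on it from $\mathbf v=\mathbf e_1$, with Gaussian shadow vectors and bounded shifts. For entire $f$ of order at most $\rho$, a logarithmic integral of $f$ decides the outcome. If the integral is finite, the approximations converge almost surely along the multiples of $s+1$. If it is infinite, they are almost surely unbounded for a random $\mathbf u$. With real shadow vectors, $e^{-hz}$ is in the second class for every $h>0$. With complex ones it is in the first. We also bound the failure probability from below for finite sections of the matrix.

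## 1. Introduction

We study the approximation of the bilinear form $\mathbf u^\top f(A)\mathbf v$, with $\|\mathbf u\|=\|\mathbf v\|=1$, by $\mathbf u^\top\mathbf y_m$, where

$$
\mathbf y_m=V_mf(H_m)\mathbf e_1,\qquad AV_m=V_mH_m+h_{m+1,m}\mathbf v_{m+1}\mathbf e_m^\top. \tag{1.1}
$$

The error is $E_m(f)=\mathbf u^\top(f(A)\mathbf v-\mathbf y_m)$. If (1.1) comes from the Arnoldi process, the eigenvalues of $H_m$ lie in the numerical range of $A$, and the approximations to the exponential converge superlinearly [8, 10].

The IDR($s$) method of Sonneveld and van Gijzen [13] uses short recurrences and $s$ shadow vectors, which are usually drawn at random. Its polynomial structure is described in [7, 11], and Astudillo and van Gijzen [1] obtained a decomposition (1.1) from it. Xue, Yue and Gu [17] apply this decomposition to bilinear forms. Their error expansion holds at a fixed step, and it assumes that $f$ is analytic around a convex set containing the numerical ranges of $A$ and $H_m$. They report that, barring severe breakdown, the latter range stays near the spectrum of $A$ in experiments. An entire function has no singularity for a Ritz value to approach, so one might expect convergence for $e^{-hA}$ without any assumption on $H_m$.

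The closest earlier work concerns sketched Krylov methods. There, the difficulty of controlling the projected matrix and the resulting irregular convergence are discussed in [2, 5, 6]. Palitta, Schweitzer and Simoncini [9] argue that distant sketched Ritz values have little influence. Zhou and Tisseur [18] derive Student and $F$ laws for first-order Ritz value perturbations under real and complex Gaussian sketches at a prescribed step. Sonneveld [12] studies IDR($s$) for linear systems through a model with a random test space. Divergence caused by spurious poles is classical for Padé approximants of specially chosen series [15], and zeros and poles for random series are studied in [3]. We know of no earlier almost sure divergence theorem for IDR($s$) with random shadow vectors.

We prove such a theorem for a specially constructed matrix. For real shadow vectors, one Ritz value $\theta$ has a Cauchy tail at every step divisible by $2(s+1)$. For the exponential, a large negative $\theta$ contributes a factor of about $e^{h|\theta|}/|\theta|^m$. This ruins the approximation once $|\theta|$ exceeds a multiple of $m\log m/h$. That event has probability of order $h/(m\log m)$, and the series $\sum1/(m\log m)$ diverges.

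The difficulty is that the same shadow vectors are used throughout the run. We choose spectral weights that decay fast enough to decouple the steps, but slowly enough that the outlier is still felt.

Section 2 describes the process. Section 3 contains the construction and the main results. Section 4 applies them to particular functions, and Section 5 concludes. The analysis of the outlying Ritz value is in Appendix A.

## 2. The IDR($s$) method with a Gaussian shadow matrix

Let $A$ be a Jacobi matrix, that is, a bounded infinite real symmetric tridiagonal matrix with positive off-diagonal entries. Let $\mathbf v=\mathbf e_1$. Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and put $\beta=1$ or $\beta=2$, respectively.

The shadow matrix $P$ has $s$ columns and independent standard Gaussian entries in $\mathbb F$. We apply $P^\top$ only to finitely supported vectors. Using $P^*$ instead would give the same distribution. Arithmetic is exact, and all scalars in the process lie in $\mathbb F$.

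The process starts with $s$ Arnoldi steps, which give $\mathbf v_i=\mathbf e_i$ for $i\le s+1$. For $i\ge s+1$ and $j=\lfloor i/(s+1)\rfloor$, step $i$ has two parts.

1. Solve for the coefficients $c_\ell$ that make $\mathbf x=\mathbf v_i-\sum_{\ell=1}^sc_\ell\mathbf v_{i-\ell}$ satisfy $P^\top\mathbf x=0$.
2. Let $\mathbf v_{i+1}$ be a nonzero multiple of $(A-\mu_jI)\mathbf x$, plus a linear combination of the $\mathbf v_k$ with $j(s+1)<k\le i$.

We call the process *admissible* if the shifts $\mu_j$ are bounded by a constant and every choice in step $i$ is a measurable function of the first $i$ rows of $P$. This permits bounded shifts chosen adaptively from the vectors already computed. It includes the variant of [1, 17], which orthonormalizes the vectors sharing a value of $j$.

The algebraic assertions of the next lemma are known [7, 10, 11].

**Lemma 2.1.** *An admissible process almost surely never breaks down. We have $\mathbf y_m=r(A)\mathbf v$, where $r$ has degree less than $m$ and interpolates $f$ at the zeros of $\chi_m(z)=\det(zI-H_m)$. For $m=j(s+1)$,*

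$$
\chi_m=\Omega_j\psi_j,\qquad \Omega_j(z)=\prod_{k=1}^j(z-\mu_k),
$$

*where $\psi_j$ is monic of degree $js$ and*

$$
P^\top A^k\psi_j(A)\mathbf v=0,\qquad 0\le k<j. \tag{2.1}
$$

*Proof.* By induction, $\mathbf v_i$ depends only on the first $i-1$ rows of $P$, and its last nonzero coordinate is the $i$th. Given these rows, $P^\top\mathbf v_i$ is a nondegenerate Gaussian vector in $\mathbb F^s$. Hence any $s$ consecutive vectors $P^\top\mathbf v_i$ are almost surely linearly independent, and the induction continues. In particular, (1.1) holds with nonzero subdiagonal entries.

Relation (1.1) gives $p(A)\mathbf v=V_mp(H_m)\mathbf e_1$ for $\deg p<m$. This proves the interpolation property. Applying (1.1) once more and using the Cayley–Hamilton theorem shows that $\chi_m(A)\mathbf v$ is a multiple of $\mathbf v_{m+1}$.

Let $\mathcal G_j$ consist of the vectors $\Omega_j(A)p(A)\mathbf v$ such that $P^\top A^kp(A)\mathbf v=0$ for $k<j$. Then $\mathcal G_j\subset\mathcal G_{j-1}$. Since $\Omega_{j-1}$ is monic of degree $j-1$, the matrix $A-\mu_jI$ maps $\mathcal G_{j-1}\cap\ker P^\top$ into $\mathcal G_j$. Induction gives $\mathbf v_{i+1}\in\mathcal G_{\lfloor i/(s+1)\rfloor}$, and the factorization follows. ∎

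Let $A_n$ be the leading $n\times n$ section of $A$. The first $n-1$ steps for $A_n$, with the first $n$ rows of $P$, are also the first $n-1$ steps of a process for $A$. Thus the lemma applies to $A_n$ whenever $m<n$.

## 3. Error analysis as the number of steps grows

### 3.1. Main results

For an entire function $f$ define

$$
\mathcal I_{\mathbb F}(f)=\int_{\mathbb F}\frac{\log^+|f(z)|}{(1+|z|)^{2\beta}\log(2+|z|)}\,dz,
$$

where $dz$ is length on $\mathbb R$ and area on $\mathbb C$.

**Theorem 3.1.** *Let $s\ge1$ and $\rho\ge2$ be integers. There is a Jacobi matrix $A$ with spectrum in $[1,3]$ such that the following holds for $\mathbf v=\mathbf e_1$, both choices of $\mathbb F$, every admissible process, and every entire $f$ of order at most $\rho$.*

*(i) If $\mathcal I_{\mathbb F}(f)<\infty$, then almost surely $\mathbf y_m\to f(A)\mathbf v$ as $m\to\infty$ through the multiples of $s+1$. Hence $E_m(f)\to0$ along these steps for every $\mathbf u$.*

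*(ii) If $\mathcal I_{\mathbb F}(f)=\infty$, then almost surely, along the same steps,*

$$
\limsup_{m\to\infty}\frac{\log\|f(A)\mathbf v-\mathbf y_m\|}{m\log m}
=\limsup_{m\to\infty}\frac{\log|E_m(f)|}{m\log m}=\infty .
$$

*Here $\mathbf u$ is the normalization of $(\zeta_k/k)_{k\ge1}$, where the $\zeta_k$ are independent real standard Gaussian variables, independent of $P$.*

For real shadow vectors and the exponential, the divergence has a quantitative form in finite dimensions.

**Theorem 3.2.** *Let $A$ be the matrix of Theorem 3.1, $\mathbb F=\mathbb R$ and $f(z)=e^{-hz}$. Apply admissible processes, with a common bound on their shifts, to the sections $A_n$ with $\mathbf v=\mathbf e_1$.*

*(i) There are $c>0$ and $m_0$, depending only on $A$ and that bound, such that*

$$
\mathbb P\bigl(\|e^{-hA_n}\mathbf v-\mathbf y_m\|\ge m^m\bigr)\ge\frac{c\,h}{h+m\log m}
$$

*whenever $m_0\le m<n$, $2(s+1)$ divides $m$, and $h\ge1/m$.*

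*(ii) Let $\mathbf u$ be uniform on the unit sphere of $\mathbb R^n$ and independent of $P$. For all fixed $h>0$ and $k>0$,*

$$
\lim_{n\to\infty}\mathbb P\Bigl(\max_{m<n}|E_m(f)|>n^k\Bigr)=1.
$$

For comparison, the Arnoldi error on the same problems is at most $2^{1-m}$ for every $h>0$. Indeed, the Ritz values lie in $[1,3]$, so the divided difference in the interpolation remainder is at most $h^me^{-h}/m!\le1$. The Arnoldi polynomial minimizes $\|\chi(A_n)\mathbf v\|$ over monic $\chi$ of degree $m$, and the Chebyshev polynomial bounds this minimum by $2^{1-m}$.

### 3.2. Construction of the matrix

We take $A=2I+J$, where $J$ is the Jacobi matrix of a measure $\sum_la_l^2\delta_{\lambda_l}$ on $[-1,1]$. Fix the exponents

$$
q=s+10,\qquad D=4\rho+13,\qquad E=D+q+15,\qquad L=2E+29q.
$$

**Nodes.** For $b\ge1$ let $B_b=\{(b-1)s+1,\dots,bs\}$, and put

$$
\xi_b=\frac{(-1)^bb}{b+1},\qquad \delta_b=(b+1)^{-10},\qquad d_b=\tfrac12(b+1)^{-2},
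$$

$$
\lambda_{(b-1)s+i}=\xi_b+i\delta_b/s,\qquad 1\le i\le s.
$$

The nodes of block $b$ lie in $I_b=[\xi_b,\xi_b+\delta_b]\subset(-1,1)$. For $b<b'$ we have $|\xi_b-\xi_{b'}|\ge(b+1)^{-2}$. Consequently,

$$
\operatorname{dist}(I_b,I_{b'})\ge\max(d_b,d_{b'})\quad(b\ne b'),\qquad \operatorname{dist}(I_b,I_{b+1})\ge1, \tag{3.1}
$$

$$
|\lambda_l-\lambda_k|\ge(k+1)^{-q}\quad(l\neq k),\qquad |\lambda_l-\xi_b|\ge(b+1)^{-q}. \tag{3.2}
$$

**Weights.** Call $n$ a *tie* if $n=js$ with $j$ even, and then put $t_n=1/\delta_j$. For the other $n\ge1$ put $t_n=(n+1)^{-L}$. Write

$$
W_n(l)=a_l\prod_{k\le n,\ k\ne l}|\lambda_l-\lambda_k|\prod_{b\le n/s}|\lambda_l-\xi_b|.
$$

Given $a_1>0$, define $a_2,a_3,\dots$ recursively by

$$
W_n(n+1)=t_nW_n(n). \tag{3.3}
$$

**Lemma 3.3.** *Let $1\le l\le N<k$. Unless $N$ is a tie and $(l,k)=(N,N+1)$, we have*

$$
W_N(k)/W_N(l)\le k^{-E}.
$$

*Moreover, $(k+1)^{-Ck}\le a_k\le Ck^{-E}$ for a constant $C$.*

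*Proof.* By (3.2),

$$
(n+1)^{-2q}\le W_n(l)/W_{n-1}(l)\le4. \tag{3.4}
$$

Use (3.4) to compare $W_N(l)$ with $W_l(l)$, and $W_N(k)$ with $W_k(k)$. Together with (3.3), this gives

$$
\frac{W_N(k)}{W_N(l)}\le\prod_{n=l}^{k-1}4t_n(n+2)^{2q}\le\prod_{n=l}^{k-1}t_n(n+1)^{5q}.
$$

No two ties are adjacent. Outside the excluded case, each tie $n\in[l,k-1]$ therefore has a neighbor $n'$ in that range which is not a tie. The factor of the tie is at most $(n+1)^{6q}\le(n'+1)^{12q}$, and each $n'$ is used at most twice.

The product is thus at most $\prod(n'+1)^{29q-L}=\prod(n'+1)^{-2E}$, taken over the non-ties in $[l,k-1]$. The largest of these satisfies $n'+1\ge\max(2,k-1)\ge\sqrt k$. This proves the first claim.

Since $a_k=W_0(k)$, the case $l=N=1$ gives the upper bound for $a_k$. The lower bound follows from $a_k\ge4^{-k}W_k(k)$ and $W_{n+1}(n+1)\ge(n+2)^{-2q-L}W_n(n)$. ∎

Choose $a_1$ so that $\sum a_l^2=1$. This defines $J$, with $\|J\|\le1$ and $\|p(J)\mathbf e_1\|^2=\sum_la_l^2|p(\lambda_l)|^2$.

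Let $\gamma_m$ be the product of the first $m-1$ off-diagonal entries of $J$. For $\deg p<m$, the coordinate $\mathbf e_m^\top p(J)\mathbf e_1$ equals $\gamma_m$ times the coefficient of $z^{m-1}$ in $p$. Some monic $p$ of degree $m-1$ satisfies $p(J)\mathbf e_1=\gamma_m\mathbf e_m$. Lagrange interpolation gives

$$
1=\sum_{l\le m}\frac{p(\lambda_l)}{\prod_{k\le m,\,k\ne l}(\lambda_l-\lambda_k)},
$$

so $|p(\lambda_l)|\ge(m+1)^{-qm}$ for some $l\le m$. By Lemma 3.3 there is a constant $C_0>0$ with

$$
\gamma_m\ge m^{-C_0m},\qquad m\ge2. \tag{3.5}
$$

**Realization of $P$.** Let $p_0,p_1,\dots$ be the orthonormal polynomials, so that $p_{k-1}(J)\mathbf e_1=\mathbf e_k$. Let $\mathbf g_1,\mathbf g_2,\dots$ be independent standard Gaussian vectors in $\mathbb F^s$. The series $\sum_la_lp_{k-1}(\lambda_l)\mathbf g_l$ converge absolutely almost surely. By orthonormality, their sums are independent standard Gaussian vectors. We take them as the rows of $P$. Then

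$$
P^\top p(J)\mathbf e_1=\sum_la_lp(\lambda_l)\mathbf g_l \tag{3.6}
$$

for every polynomial $p$.

### 3.3. The outlying Ritz value

Replacing $A$ by $J$, $\mu_j$ by $\mu_j-2$, and $f(z)$ by $f(z+2)$ leaves $\mathbf y_m$ unchanged. It also preserves the order of $f$ and the finiteness of $\mathcal I_{\mathbb F}(f)$. All proofs from now on use these shifted quantities, and $M\ge4$ is a bound for the shifts.

Throughout, $N=js$ and $m=j(s+1)$. Let $\theta_j$ be a zero of $\psi_j$ of largest modulus, and let $\mathcal F_j$ be the $\sigma$-field generated by $\mathbf g_1,\dots,\mathbf g_{(j-1)s}$. The following proposition is proved in Appendix A.

**Proposition 3.4.** *There are $\mathcal F_j$-measurable variables $Z_j\in[0,\infty]$, $\mathcal F_{j+2}$-measurable variables $w_j\in\mathbb F\cup\{\infty\}$, and events $\mathcal B_j$, none depending on the choice of admissible process, such that*

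$$
\limsup_j Z_j<\infty\ \text{ almost surely},\qquad \mathbb P(\mathcal B_j)=O(j^{-3}).
$$

*For every $T\ge1$ there are $c_T,C_T>0$ and $j_T$ such that, for $j\ge j_T$, the following hold on $\{Z_j\le T\}$.*

*(a) If $j$ is odd, then $|w_j|>1$. If $j$ is even, the conditional density of $w_j$ given $\mathcal F_j$ lies between $c_T$ and $C_T$ on $\{w\in\mathbb F:|w|\le1/2\}$.*

*(b) Suppose that $\mathcal B_j$ does not occur. If $|w_j|>1/3$, all zeros of $\psi_j$ lie in $|z|<4$. If $|w_j|\le1/3$, then $\psi_j$ has exactly one zero in $|z|>2$, counting multiplicity, and*

$$
|1/\theta_j-w_j|\le m^{-D}.
$$

Almost surely there is an integer $T$ such that, for all large $j$, $Z_j\le T$ and $\mathcal B_j$ does not occur. For those $j$, all zeros of $\chi_m$ except possibly $\theta_j$ lie in $|z|\le M$.

We use Lévy's conditional Borel–Cantelli lemma [16, §12.15]. For events adapted to a filtration, it says that almost surely infinitely many occur exactly when their conditional probabilities, each given the preceding $\sigma$-field, have infinite sum. Apply it along the even $j$. By (a), for Borel sets $S_j\subset\{w\in\mathbb F:|w|\le1/3\}$ with Lebesgue measures $|S_j|$,

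$$
\mathbb P(w_j\in S_j\text{ for infinitely many even }j)=
\begin{cases}0,&\sum_{j\text{ even}}|S_j|<\infty,\\ 1,&\sum_{j\text{ even}}|S_j|=\infty.\end{cases} \tag{3.7}
$$

The next lemma measures the effect of one distant interpolation node. Write $\|f\|_R=\max_{|z|\le R}|f(z)|$.

**Lemma 3.5.** *Let $f$ be entire and $\chi_m(z)=(z-\theta)\tau(z)$, where all zeros of $\tau$ lie in $|z|\le M$. Put $R=64M^2$. Then*

$$
\|f(J)\mathbf e_1-\mathbf y_m\|\le2^{3-m}\|f\|_{2R}+\mathbf 1_{\{|\theta|>R\}}|f(\theta)|\,(4M/|\theta|)^{m-1}. \tag{3.8}
$$

*If $|\theta|\ge M+2$, then*

$$
|\mathbf e_m^\top\mathbf y_m|\ge\gamma_m\left(\frac{|f(\theta)|}{(2|\theta|)^m}-(M+1)\|f\|_{M+1}\right). \tag{3.9}
$$

*Proof.* The divided difference of $f$ at $t$ and the zeros of $\tau$ is

$$
F(t)=\frac1{2\pi i}\oint\frac{f(z)\,dz}{\tau(z)(z-t)},
$$

where the contour encloses all these points. By Newton's formula, the coefficient of $z^{m-1}$ in the interpolant $r$ is $F(\theta)$, and

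$$
f(x)-r(x)=\tau(x)\bigl(F(x)-F(\theta)\bigr).
$$

If the contour encloses the zeros of $\tau$ but not $t$, the integral equals $F(t)-f(t)/\tau(t)$. Taking the circle $|z|=M+1$ proves (3.9).

For $|t|\le R$, the circle $|z|=2R$ gives $|F(t)|\le2\|f\|_{2R}R^{1-m}$. For $|t|>R$, the circle $|z|=R/2$ gives

$$
|F(t)|\le|f(t)|(2/|t|)^{m-1}+\|f\|_{2R}(4/R)^{m-1}.
$$

Since $|\tau|\le(2M)^{m-1}$ on $[-1,1]$, (3.8) follows. ∎

We also need to evaluate $f$ at $\hat\theta_j=1/w_j$ in place of $\theta_j$.

**Lemma 3.6.** *Let $f\not\equiv0$ be entire of order at most $\rho$. Almost surely, for all large $j$ with $|w_j|\le1/3$,*

$$
|\theta_j-\hat\theta_j|\le1,\qquad \bigl|\log|f(\theta_j)|-\log|f(\hat\theta_j)|\bigr|\le1.
$$

*Proof.* Landau's lemma [14, §3.9, Lemma α] concerns a function $g$ analytic on $|z|\le4r$ with $|g/g(0)|<e^H$ there, where $H>1$. It states that

$$
\Bigl|\frac{g'(z)}{g(z)}-\sum_{g(\zeta)=0,\ |\zeta|\le2r}\frac1{z-\zeta}\Bigr|\le \frac{CH}{r}\qquad(|z|\le r),
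$$

with an absolute constant $C$. Apply it to $f$, after removing any zero at the origin, with $r=2m^2$. For large $m$ the right-hand side is at most $m^{2\rho+3}$. By Jensen's formula, so is the number of zeros of $f$ in $|\zeta|\le2r$.

Put $\epsilon=m^{-2\rho-5}$. Let $S_j$ consist of those $w\in\mathbb F$ with $|w|\le1/3$ for which $|w|<m^{-2}$, or $1/w$ is within $2\epsilon$ of one of these zeros. Inversion decreases Lebesgue measure on $|z|\ge3$, so $|S_j|=O(m^{-2})$. By (3.7), almost surely $w_j\notin S_j$ for all large $j$.

For such $j$ with $|w_j|\le1/3$, we have $|f'/f|\le2m^{4\rho+8}$ within distance $\epsilon$ of $\hat\theta_j$. Proposition 3.4(b) gives

$$
|\theta_j-\hat\theta_j|\le2m^{4-D}=2m^{-4\rho-9}\le\epsilon.
$$

Integrating $f'/f$ from $\hat\theta_j$ to $\theta_j$ completes the proof. ∎

### 3.4. Proof of Theorem 3.1

Assume $f\not\equiv0$. For $w\in\mathbb F$ with $0<|w|\le1/3$, put

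$$
Y(w)=\frac{\log^+|f(1/w)|}{\log|1/w|}.
$$

The substitution $w=1/z$ has Jacobian $|z|^{-2\beta}$. Hence $\mathcal I_{\mathbb F}(f)<\infty$ exactly when $Y$ is integrable. For any $\Lambda>0$, this is equivalent to

$$
\sum_{j\text{ even}}\bigl|\{w:Y(w)>\Lambda j(s+1)\}\bigr|<\infty. \tag{3.10}
$$

(i) Take $\Lambda=1/4$. By (3.7), almost surely $Y(w_j)\le m/4$ for all large $j$ with $|w_j|\le1/3$. If $j$ is large and $|\theta_j|>R$, then $|w_j|\le1/3$, and Lemma 3.6 gives

$$
\log|f(\theta_j)|\le1+\frac m4\log(2|\theta_j|)\le\frac{m-1}2\log|\theta_j|.
$$

The last term of (3.8) is then at most $(4M/\sqrt R)^{m-1}=2^{1-m}$. This proves (i).

(ii) Fix an integer $\Lambda>2$. The series (3.10) diverges, so almost surely $|w_j|\le1/3$ and $Y(w_j)>\Lambda m$ for infinitely many even $j$. Since $Y(w)\le C|w|^{-\rho-1}$, the large ones among these $j$ satisfy $|\hat\theta_j|\ge m^{1/(\rho+2)}$. For them Lemma 3.6 gives

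$$
\log\frac{|f(\theta_j)|}{(2|\theta_j|)^m}
\ge\Lambda m\log|\hat\theta_j|-1-m\log(4|\hat\theta_j|)
\ge\frac{\Lambda-2}{\rho+2}\,m\log m.
$$

Let $x_m=\mathbf e_m^\top(f(J)\mathbf e_1-\mathbf y_m)$. The coordinates of $f(J)\mathbf e_1$ are bounded, and $\Lambda$ is arbitrary. Hence (3.5) and (3.9) show that almost surely

$$
\limsup_{m\to\infty}\frac{\log|x_m|}{m\log m}=\infty.
$$

This proves the assertion about the norm.

Write $\mathbf u=\tilde{\mathbf u}/\|\tilde{\mathbf u}\|$ with $\tilde u_k=\zeta_k/k$. Given $P$ and all $\zeta_k$ with $k\ne m$, the quantity $\|\tilde{\mathbf u}\|E_m(f)$ equals $\zeta_mx_m/m$ plus a constant. Therefore

$$
\mathbb P\bigl(\|\tilde{\mathbf u}\|\,|E_m(f)|<|x_m|m^{-3}\bigr)\le m^{-2}.
$$

Almost surely this happens only finitely often, which proves the assertion about $E_m(f)$. ∎

### 3.5. Proof of Theorem 3.2

Let $j$ be even and large. For $3\le t\le m^3$ define

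$$
\mathcal A_j(t)=\{-1/(2t)\le w_j\le-1/(4t)\}.
$$

The polynomial $\psi_j$ is real, so a unique zero in $|z|>2$ is real. Since $m^{-D}\le1/(20t)$, Proposition 3.4 shows that on $\{Z_j\le T\}$

$$
\mathbb P(\mathcal A_j(t)\mid\mathcal F_j)\ge\frac{c_T}{4t},
\qquad\text{and}\qquad
-5t\le\theta_j\le-t\ \text{ on }\ \mathcal A_j(t)\setminus\mathcal B_j. \tag{3.11}
$$

(i) The shifted function is $f(z)=e^{-h(z+2)}$. Put

$$
\Lambda=M+C_0+5,\qquad t=\Lambda\Bigl(1+\frac{m\log m}h\Bigr).
$$

For $h\ge1/m$ and large $m$ we have $t\le2\Lambda m^2\log m\le m^3/10$. Suppose that $-5t\le\theta_j\le-t$. Then

$$
|f(\theta_j)|\ge e^{h(M-1)}m^{\Lambda m},\qquad 2|\theta_j|\le m^3,\qquad \|f\|_{M+1}=e^{h(M-1)}.
$$

By (3.5) and (3.9),

$$
|\mathbf e_m^\top\mathbf y_m|\ge m^{-C_0m}\bigl(m^{(\Lambda-3)m}-M-1\bigr)\ge m^m+1.
$$

Since $\|e^{-hA_n}\mathbf v\|\le1$, the error is at least $m^m$.

Choose $T$ with $\mathbb P(Z_j\le T)\ge1/2$ for all large $j$. By (3.11), the event $-5t\le\theta_j\le-t$ has probability at least $c_T/(8t)-O(m^{-3})$. Since $t=o(m^3)$ uniformly in $h\ge1/m$, this is at least $c_T/(16t)$ for large $m$. This proves (i).

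(ii) Fix $h$, and write $t(m)$ for the value of $t$ above. Consider the even $j$ with $\log n\le m<n$. By successive conditioning, the probability that all of them satisfy $Z_j\le T$ and none satisfies $\mathcal A_j(t(m))$ is at most

$$
\prod_j\Bigl(1-\frac{c_T}{4t(m)}\Bigr).
$$

This tends to zero, because $\sum_j1/t(m)$ has order $\log\log n-\log\log\log n$. The probability that one of the corresponding $\mathcal B_j$ occurs also tends to zero. The probability that one of the $Z_j$ exceeds $T$ has upper limit at most $\mathbb P(\limsup Z_j\ge T)$, which is arbitrarily small for large $T$.

Thus, with probability tending to one, some $m<n$ has vector error at least $m^m\ge n^{\log\log n}$. The first such $m$ and its error vector $\mathbf x$ are independent of $\mathbf u$. Since $\mathbb P(|\mathbf u^\top\mathbf x|<\|\mathbf x\|/n)=O(n^{-1/2})$, (ii) follows. ∎

**Corollary 3.7.** *In the setting of Theorem 3.1, let $\mathbb F=\mathbb R$, and let $H_m$ be the Hessenberg matrix computed for $A$. Almost surely, for every $\Lambda>0$, infinitely many $H_m$ have a real eigenvalue below $-\Lambda m\log m$. At each large step divisible by $2(s+1)$, the probability that $H_m$ has a negative eigenvalue is bounded below by a positive constant.*

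*Proof.* The number $\theta_j+2$ is an eigenvalue of $H_m$. For the first assertion use (3.7) and (3.11), with $t=\Lambda m\log m+3$ and integer $\Lambda$. For the second use (3.11) with $t=3$. ∎

**Remark 3.8.** For a fixed entire function the failures are rare. By Proposition 3.4 the variables $\theta_j$ are bounded in probability. Hence (3.8) gives convergence *in probability* along the multiples of $s+1$, for every entire $f$. The results are therefore compatible with the experiments in [17]. They concern the approximations themselves, and do not assert that the stopping criterion of [17] accepts an inaccurate value.

**Remark 3.9.** Real affine changes of variable preserve admissibility, the order of $f$, and the finiteness of $\mathcal I_{\mathbb F}(f)$. So Theorem 3.1 also holds for $I+\epsilon J$ with any $\epsilon>0$. The condition number can thus be made arbitrarily close to one.

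## 4. Examples

**Example 1.** The table gives the almost sure behavior of $\mathbf y_m$ along the multiples of $s+1$, for the matrix of Theorem 3.1 and any fixed $h>0$.

| $f(z)$ | Real shadow vectors | Complex shadow vectors |
|---|---|---|
| entire of order less than $1$ | converges | converges |
| $\cos hz$, $\sin hz$ | converges | converges |
| $e^{\pm hz}$ | unbounded | converges |
| $e^{-hz^2}$ | converges | unbounded |
| $e^{hz^2}$ | unbounded | unbounded |

Each entry follows by inspecting $\mathcal I_{\mathbb F}(f)$. For $e^{\pm hz}$ on $\mathbb R$ and $e^{\pm hz^2}$ on $\mathbb C$, the integral behaves like $\int^\infty dr/(r\log r)$. Every entire function of order less than $\beta$ has a finite integral. On this matrix the critical order is therefore exactly $1$ for real shadow vectors and $2$ for complex ones. Neither choice is better for all functions.

**Example 2.** Let $f(z)=\sqrt z$ and $\mathbb F=\mathbb R$. By Corollary 3.7, at every large step divisible by $2(s+1)$, $H_m$ has a negative eigenvalue with probability bounded away from zero. Its principal square root is then undefined. Moreover, every convex set containing the numerical ranges of $A$ and $H_m$ then contains the branch point, although the spectrum of $A$ lies in $[1,3]$.

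## 5. Conclusions

Positive definiteness, a small condition number, a small fixed $h$ and the absence of breakdown do not together imply that the IDR($s$) approximation to $\mathbf u^\top e^{-hA}\mathbf v$ converges. Nor do they keep the numerical ranges of the matrices $H_m$ in a bounded set. On the matrix constructed here, both properties fail almost surely for real Gaussian shadow vectors and a random $\mathbf u$, under every admissible choice of shifts.

The spectral measure was designed for the proof. We have not determined whether the same integral test holds for the discrete Laplacian, or whether complex shadow vectors give almost sure convergence of the exponential for every bounded matrix.

## Appendix A. Proof of Proposition 3.4

By (2.1) and (3.6),

$$
\sum_{k\ge1}a_k\psi_j(\lambda_k)\,\mathbf g_k^\top\mathbf p(\lambda_k)=0 \tag{A.1}
$$

for every polynomial $\mathbf p$ of degree less than $j$ with coefficients in $\mathbb F^s$. We shall choose $\mathbf p$ so that all but one of the first $N$ terms vanish.

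### A.1. An interpolation operator

Let $G_b$ be the $s\times s$ matrix with rows $\mathbf g_l^\top$, $l\in B_b$. Put

$$
\kappa_b=\frac{\delta_b}{d_b^2}\|G_b\|\|G_b^{-1}\|=4(b+1)^{-6}\|G_b\|\|G_b^{-1}\|.
$$

The norm of each column of $G_b^{-1}$ is the reciprocal of the distance from a row of $G_b$ to the span of the other rows. This distance is distributed as the modulus of a standard Gaussian variable. Hence $\mathbb P(\|G_b^{-1}\|>t)\le C/t$, and

$$
\mathbb P(\kappa_b>b^{-2})\le\mathbb P(\|G_b\|>b)+\mathbb P(\|G_b^{-1}\|>b^3/4)=O(b^{-3}).
$$

In particular, $\sum_b\kappa_b<\infty$ almost surely.

Let $\mathcal B_j$ be the event that $\kappa_j>j^{-2}$, or $\|G_b^{-1}\|>j^4$ for some $b\le j$, or $\|\mathbf g_k\|>k$ for some $k>N$. Then $\mathbb P(\mathcal B_j)=O(j^{-3})$.

Consider sequences $x=(\mathbf x_b)_{b\ge1}$ in $\mathbb F^s$, with norm $\|x\|_1=\sum_b\|\mathbf x_b\|$. Define a block operator $K$ by $K_{bb}=0$ and

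$$
K_{bb'}=G_b^{-1}\operatorname{diag}\Bigl(\frac{\lambda_l-\xi_b}{\lambda_l-\xi_{b'}}\Bigr)_{l\in B_b}G_b\qquad(b'\ne b).
$$

By (3.1),

$$
\|(Kx)_b\|\le\kappa_bd_b\|x\|_1. \tag{A.2}
$$

For $x$ supported in the first $j$ blocks, put $\mathbf r_x(z)=\sum_{b\le j}\mathbf x_b/(z-\xi_b)$. The definition of $K$ gives

$$
\bigl((\lambda_l-\xi_b)\,\mathbf g_l^\top\mathbf r_x(\lambda_l)\bigr)_{l\in B_b}=G_b\bigl((I+K)x\bigr)_b,\qquad b\le j. \tag{A.3}
$$

Let $K_j$ be $K$ with the block rows beyond the $j$th replaced by zero. It depends only on $G_1,\dots,G_j$. Define the $\mathcal F_j$-measurable variable

$$
Z_j=\max\Bigl\{\|(I+K_{j-1})^{-1}\|,\ \sum_{b<j}\kappa_b\Bigr\},
$$

with $Z_j=\infty$ if the inverse does not exist. By (A.2), almost surely $K_j\to K$ in operator norm. To prove $\limsup Z_j<\infty$, it therefore suffices to show that $I+K$ is almost surely invertible.

Fix $n$. Condition on the $G_b$ with $b>n$, and suppose that $\sum_{b>n}\kappa_b<1/2$. Then $U=I+K-K_n$ is fixed and invertible, and

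$$
I+K=(I+K_nU^{-1})U.
$$

The range of $K_nU^{-1}$ lies in the first $n$ blocks. So $I+K$ is invertible exactly when the leading $ns\times ns$ section of $I+K_nU^{-1}$ has nonzero determinant.

This determinant is a rational function of the entries of $G_1,\dots,G_n$. It is nonzero at $G_1=\dots=G_n=I$, because there $\|K\|\le\sum_{b\ge1}4(b+1)^{-6}+1/2<1$. Hence it is nonzero almost surely. Almost surely some $n$ satisfies $\sum_{b>n}\kappa_b<1/2$, so $I+K$ is almost surely invertible.

### A.2. Definition and distribution of $w_j$

For fixed $j$ put $Q(z)=\prod_{b\le j}(z-\xi_b)$ and

$$
\omega_k=a_kQ(\lambda_k)\prod_{i\le N+1,\ i\ne k}(\lambda_k-\lambda_i).
$$

Then $|\omega_{N+1}|=W_N(N+1)$, and $|\omega_k|=W_N(k)|\lambda_k-\lambda_{N+1}|$ for $k\ne N+1$. By Lemma 3.3 and (3.1),

$$
|\omega_k/\omega_l|\le(2/d_j)k^{-E}\le k^{4-E},\qquad l\le N<k, \tag{A.4}
$$

except when $j$ is even and $(l,k)=(N,N+1)$. In that case (3.3) gives

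$$
|\omega_{N+1}/\omega_N|=\frac1{\delta_j|\lambda_N-\lambda_{N+1}|}. \tag{A.5}
$$

We define

$$
w_j=\frac{1+X}{\lambda_N+X\lambda_{N+1}},
$$

where $X=0$ if $j$ is odd or $Z_j=\infty$. In these cases $|w_j|>1$. It remains to define $X$ when $j$ is even and $Z_j\le T$ for some $T$.

For $\mathbf y\in\mathbb F^s$, let $x$ be the solution of $(I+K_{j-1})x=x'$, where $x'$ equals $\mathbf y$ in block $j$ and vanishes elsewhere. Then $\mathbf x_j=\mathbf y$, and $\mathbf x_b=0$ for $b>j$. For $b<j$ we have $\mathbf x_b=-(Kx)_b$, so $\|\mathbf x_b\|\le\kappa_bd_bT\|\mathbf y\|$.

Define a matrix function $\Phi$ by $\Phi(z)\mathbf y=(z-\xi_j)\mathbf r_x(z)$. By (3.1) and (A.3),

$$
\Phi(\xi_j)=I,\qquad \mathbf g_k^\top\Phi(\lambda_k)=0\quad(k\le N-s),\qquad \|\Phi(z)\|\le1+2T^2\quad(z\in I_j\cup I_{j+1}).
$$

The matrix polynomial $\Phi(z)\prod_{b<j}(z-\xi_b)$ has degree at most $j-1$. Its determinant has degree at most $N-s$ and vanishes at $\lambda_1,\dots,\lambda_{N-s}$. Consequently,

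$$
\det\Phi(z)=\frac{\Delta(z)}{\Delta(\xi_j)},\qquad \Delta(z)=\prod_{b<j}\prod_{l\in B_b}\frac{z-\lambda_l}{z-\xi_b}.
$$

On $I_j\cup I_{j+1}$, each factor differs from $1$ by at most $\delta_b/d_b=2(b+1)^{-8}$. So $|\det\Phi|$ is bounded below there by a positive constant depending only on $s$. The singular values of $\Phi(\lambda_N)$ and $\Phi(\lambda_{N+1})$ thus lie between positive constants depending only on $s$ and $T$.

Choose a unit vector $\mathbf y$, measurably in $\mathbf g_1,\dots,\mathbf g_{N-1}$, that satisfies the $s-1$ equations $\mathbf g_k^\top\Phi(\lambda_k)\mathbf y=0$ for $N-s<k<N$. The function $\mathbf r(z)=\Phi(z)\mathbf y/(z-\xi_j)$ then satisfies $\mathbf g_k^\top\mathbf r(\lambda_k)=0$ for all $k<N$. Set

$$
X=-\frac{\omega_{N+1}}{\omega_N}\,\frac{\mathbf g_{N+1}^\top\mathbf r(\lambda_{N+1})}{\mathbf g_N^\top\mathbf r(\lambda_N)}. \tag{A.6}
$$

This depends only on $\mathbf g_1,\dots,\mathbf g_{N+1}$, so $w_j$ is $\mathcal F_{j+2}$-measurable.

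Given $\mathbf g_1,\dots,\mathbf g_{N-1}$, the variable $X$ is $\sigma$ times a ratio of independent standard Gaussian variables. Since $\lambda_N-\xi_j=\delta_j$, (A.5) gives

$$
\sigma=\frac{\|\Phi(\lambda_{N+1})\mathbf y\|}{\|\Phi(\lambda_N)\mathbf y\|\,|\lambda_N-\lambda_{N+1}|\,|\lambda_{N+1}-\xi_j|}.
$$

Both distances lie in $[1,2]$. Hence $\sigma$ lies between positive constants depending only on $s$ and $T$. The conditional density of $X$ on $\mathbb F$ is $\pi^{-1}\sigma^\beta(\sigma^2+|X|^2)^{-\beta}$. In terms of $w=w_j$,

$$
X=-\frac{1-w\lambda_N}{1-w\lambda_{N+1}},\qquad \frac{dX}{dw}=\frac{\lambda_N-\lambda_{N+1}}{(1-w\lambda_{N+1})^2}.
$$

For $|w|\le1/2$ we have $|X|\le3$ and $4/9\le|dX/dw|\le8$. So the conditional density of $w_j$ lies between positive constants there. Averaging over $\mathbf g_{N-s+1},\dots,\mathbf g_{N-1}$ proves (a).

### A.3. Location of the zeros

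Suppose that $Z_j\le T$, that $\mathcal B_j$ does not occur, and that $j$ is large in terms of $T$, $s$ and $\rho$. Since $\|K_j-K_{j-1}\|\le\kappa_j\le j^{-2}$, we have $\|(I+K_j)^{-1}\|\le2T$.

By (A.3), for each $l\le N$ there is a unique function $\mathbf r^{(l)}$ of the form $\mathbf r_x$ such that, for $k\le N$, the number

$$
R_{lk}=\mathbf g_k^\top\mathbf r^{(l)}(\lambda_k)
$$

equals $1$ if $k=l$ and $0$ otherwise. Its coefficients satisfy $\|x\|_1\le2Tj^4$. For $k>N$ it follows that

$$
|R_{lk}|\le k\cdot2Tj^4/d_j\le k^8. \tag{A.7}
$$

For even $j$, uniqueness gives $\mathbf r^{(N)}=\mathbf r/(\mathbf g_N^\top\mathbf r(\lambda_N))$. Thus (A.6) reads $X=-(\omega_{N+1}/\omega_N)R_{N,N+1}$.

Write $\psi_j$ in barycentric form,

$$
\psi_j(z)=\prod_{i\le N+1}(z-\lambda_i)\ \sum_{i\le N+1}\frac{\alpha_i}{z-\lambda_i}.
$$

Taking $\mathbf p=Q\mathbf r^{(l)}$ in (A.1) gives, for $l\le N$,

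$$
\alpha_l=-\frac{\omega_{N+1}}{\omega_l}R_{l,N+1}\alpha_{N+1}
-\sum_{k>N+1}\frac{\omega_k}{\omega_l}R_{lk}\sum_{i\le N+1}\frac{\alpha_i}{\lambda_k-\lambda_i}.
$$

When $j$ is even and $l=N$, the first term is $X\alpha_{N+1}$. Every other term, with index $k\ge N+1$, is at most $k^{12+q-E}\|\alpha\|_1=k^{-D-3}\|\alpha\|_1$ in modulus, by (3.2), (A.4) and (A.7). Summing over $k$ and $l$ gives, for either parity of $j$,

$$
\sum_{l<N}|\alpha_l|+|\alpha_N-X\alpha_{N+1}|\le\varepsilon\|\alpha\|_1,\qquad \varepsilon=N^{-D-1}. \tag{A.8}
$$

Hence $\|\alpha\|_1\le2(1+|X|)|\alpha_{N+1}|$. In particular $\alpha_{N+1}\ne0$. Rescale $\psi_j$ so that $\alpha_{N+1}=1/(1+|X|)$. The right-hand side of (A.8) is then at most $2\varepsilon$.

Consider

$$
\Psi(w)=(1-w\lambda_N)(1-w\lambda_{N+1})\sum_{i\le N+1}\frac{\alpha_i}{1-w\lambda_i},\qquad |w|<1.
$$

The value $\Psi(0)$ is the leading coefficient of $\psi_j$, so it is nonzero. The zeros of $\Psi$ are the reciprocals of the zeros of $\psi_j$ in $|z|>1$, with the same multiplicities. By (A.8),

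$$
|\Psi(w)-(\ell_0-\ell_1w)|\le9\varepsilon\quad(|w|\le1/2),\qquad
\ell_0=\frac{1+X}{1+|X|},\quad \ell_1=\frac{\lambda_N+X\lambda_{N+1}}{1+|X|}.
$$

Here $w_j=\ell_0/\ell_1$. Also $|\ell_0|+|\ell_1|\ge1/2$, because

$$
|\ell_1-\lambda_{N+1}\ell_0|+|\ell_1-\lambda_N\ell_0|=|\lambda_N-\lambda_{N+1}|\ge1.
$$

If $|w_j|>1/3$, then $|\ell_0|\ge1/8$, and $|\ell_0-\ell_1w|\ge1/32>9\varepsilon$ for $|w|\le1/4$. So $\psi_j$ has no zero in $|z|\ge4$.

If $|w_j|\le1/3$, then $|\ell_1|\ge3/8$, and $|\ell_0-\ell_1w|\ge1/16>9\varepsilon$ on $|w|=1/2$. By Rouché's theorem, $\Psi$ has exactly one zero in $|w|<1/2$. This zero is $1/\theta_j$, and

$$
|1/\theta_j-w_j|\le9\varepsilon/|\ell_1|\le24N^{-D-1}\le m^{-D}
$$

for large $j$, since $m\le2N$. This proves (b). ∎

## References

Background on Jacobi matrices, orthogonal polynomials and bilinear forms can be found in [4].

1. R. Astudillo and M. B. van Gijzen, *A restarted Induced Dimension Reduction method to approximate eigenpairs of large unsymmetric matrices*, J. Comput. Appl. Math., 296 (2016), pp. 24–35.
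2. A. Cortinovis, D. Kressner and Y. Nakatsukasa, *Speeding up Krylov subspace methods for computing $f(A)b$ via randomization*, SIAM J. Matrix Anal. Appl., 45 (2024); arXiv:2212.12758.
3. S. Dostoglou and P. Valettas, *On the clustering of Padé zeros and poles of random power series*, arXiv:2401.11532.
4. G. H. Golub and G. Meurant, *Matrices, Moments and Quadrature with Applications*, Princeton University Press, 2010.
5. L. Grigori, D. Kressner, N. Shao and I. Simunec, *Restoring similarity in randomized Krylov methods with applications to eigenvalue problems and matrix functions*, arXiv:2601.10248.
6. S. Güttel and M. Schweitzer, *Randomized sketching for Krylov approximations of large-scale matrix functions*, SIAM J. Matrix Anal. Appl., 44 (2023); arXiv:2208.11447.
7. M. H. Gutknecht and J.-P. M. Zemke, *Eigenvalue computations based on IDR*, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 283–311.
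8. M. Hochbruck and C. Lubich, *On Krylov subspace approximations to the matrix exponential operator*, SIAM J. Numer. Anal., 34 (1997), pp. 1911–1925.
9. D. Palitta, M. Schweitzer and V. Simoncini, *Sketched and truncated polynomial Krylov methods: Evaluation of matrix functions*, arXiv:2306.06481.
10. Y. Saad, *Analysis of some Krylov subspace approximations to the matrix exponential operator*, SIAM J. Numer. Anal., 29 (1992), pp. 209–228.
11. G. L. G. Sleijpen, P. Sonneveld and M. B. van Gijzen, *Bi-CGSTAB as an induced dimension reduction method*, Appl. Numer. Math., 60 (2010), pp. 1100–1114.
12. P. Sonneveld, *On the convergence behavior of IDR($s$) and related methods*, SIAM J. Sci. Comput., 34 (2012), pp. A2576–A2598.
13. P. Sonneveld and M. B. van Gijzen, *IDR($s$): A family of simple and fast algorithms for solving large nonsymmetric systems of linear equations*, SIAM J. Sci. Comput., 31 (2008), pp. 1035–1062.
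14. E. C. Titchmarsh, *The Theory of the Riemann Zeta-Function*, 2nd ed., Oxford University Press, 1986.
15. H. Wallin, *The convergence of Padé approximants and the size of the power series coefficients*, Applicable Anal., 4 (1974), pp. 235–251.
16. D. Williams, *Probability with Martingales*, Cambridge University Press, 1991.
17. Q. Xue, X. Yue and X.-M. Gu, *Error analysis of Krylov subspace approximation based on IDR($s$) method for matrix function bilinear forms*, arXiv:2509.08563.
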